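# The dimension of the set of strict minima of order two and higher in nonsmooth constrained multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the set of strict local minima of order $m\ge2$ can be in a problem with $p\ge 2$ objectives. In $\mathbb R^n$ its Hausdorff dimension is at most $\min\{n,m(p-1)\}$, and unconstrained problems of class $C^{m-1,1}$ attain this value. Suppose instead that the objectives are locally Lipschitz and piecewise $C^m$, and that the constraints are either analytic or sufficiently smooth with a Hölder error bound. Then the set lies in countably many $C^1$ manifolds of dimension at most $p-1$, without any rank condition or genericity assumption. For nonsmooth convex problems in normed spaces the dimension is at most $m(p-1)/2$, and this value is attained in $\mathbb R^n$ for large $n$.

**Keywords** Strict local minimum of order two · Nonsmooth multiobjective optimization · Degenerate equality constraints · Pareto set · Hausdorff dimension

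**Mathematics Subject Classification** 90C29 · 49J52 · 28A78 · 90C25

## 1 Introduction

This paper concerns the multiobjective problem

$$\text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\ \text{ subject to } x\in S, \tag{P}$$

where $p\ge2$ and $S$ is a subset of a normed space $X$. We also study the special case

$$\text{Minimize } f(x)\ \text{ subject to } x\in U,\quad g_i(x)\le0,\ i=1,\dots,l,\quad h(x)=0, \tag{$P_1$}$$

in which $U\subset\mathbb R^n$ is open and $h$ has finitely many components. The derivative of $h$ need not be onto. For an integer $m\ge2$, let $E_m$ be the set of strict local minima of order $m$ in the sense of Jiménez [14].

Constantin [6] gave necessary conditions for a point to belong to $E_2$ when the objectives are locally Lipschitz and the equality constraints may be degenerate. Such conditions test one point at a time. Here we ask what is necessary for a whole set to consist of strict minima.

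With one objective the answer is elementary, since strict local minima in a separable space form a countable set. With $p$ objectives one expects a set of dimension $p-1$, and continuation methods are built on this expectation [12]. It has been justified for generic smooth mappings in the line of work begun by Smale [21] and continued by de Melo [7] and Wan [24]; see also [15]. It also holds under rank conditions [9,12] and for smooth strongly convex problems [10]. These results do not cover the nonsmooth and degenerate problems of [6], and we know of no earlier dimension theory for $E_m$ in that setting.

We prove the following.

| Data | Largest possible dimension of $E_m$ |
|---|---|
| Arbitrary, locally Lipschitz, or $C^{m-1,1}$, in $\mathbb R^n$ | $\min\{n,\,m(p-1)\}$ |
| Locally Lipschitz, piecewise $C^m$ objectives in $\mathbb R^n$, with piecewise $C^{m\theta}$ constraints having an error bound of exponent $1/\theta$ | $\min\{n,\,p-1\}$ |
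| Convex, with no restriction on the number of variables | $m(p-1)/2$ |

Thus the expected dimension is wrong for locally Lipschitz problems. Two Lipschitz objectives in the plane can even have a set of positive area consisting of strict minima of order two. The expected dimension returns abruptly when $C^{1,1}$ is replaced by $C^2$. Convexity restores it without any smoothness, but only for order two.

Section 2 contains definitions and known results. Sections 3, 4 and 5 treat the three rows of the table.

## 2 Preliminaries

Throughout, $q=p-1$, $|\cdot|$ is the Euclidean norm, and $\dim_H$ is Hausdorff dimension. The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

Let $H=\{t\in\mathbb R^p:\sum_k t_k=0\}$, identified isometrically with $\mathbb R^q$, and let $\pi:\mathbb R^p\to H$ be the orthogonal projection. Then

$$\max_k t_k\ge |t|/p^2,\qquad t\in H. \tag{1}$$

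**Definition 1** ([14]) A point $\bar x\in S$ is a *strict local minimum of order $m$* if, for some $\alpha>0$ and all $x\in S$ near $\bar x$,

$$\max_k\,\bigl(f_k(x)-f_k(\bar x)\bigr)\ge\alpha\|x-\bar x\|^m. \tag{2}$$

In [6,14] the left side of (2) is replaced by the distance from $f(\bar x)$ to $f(x)+\mathbb R^p_+$. This changes only $\alpha$.

**Definition 2** A mapping $\varphi$ on an open set $U\subset\mathbb R^n$ is *piecewise $C^r$* if $U$ is a countable union of sets $A$ with the following property. There are an open set $W$ with $A\subset W\subset U$ and $C^r$ mappings $\tilde\varphi,a$ from $W$ to Euclidean spaces such that

$$a=0\ \text{ on }A,\qquad |\varphi-\tilde\varphi|\le|a|\ \text{ on }W.$$

Such mappings are continuous. Besides $C^r$ mappings, the class contains two standard nonsmooth families.

* *Continuous selections of finitely many $C^r$ mappings $\varphi_i$.* Let $A$ be the set where the active indices form a given set $I$, and let $W$ be the set where no other index is active. Fix $i_0\in I$ and take $\tilde\varphi=\varphi_{i_0}$, $a=(\varphi_i-\varphi_{i_0})_{i\in I}$.
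* *Compositions $\psi\circ\Phi$, with $\Phi\in C^r$ and $\psi$ locally Lipschitz and semialgebraic.* Partition the domain of $\psi$ into $C^r$ manifolds on which $\psi$ is $C^r$. If $R$ is a local $C^r$ retraction onto one of them, take $\tilde\varphi=\psi\circ R\circ\Phi$ and $a=C(\Phi-R\circ\Phi)$.

**Definition 3** Let $\theta\ge1$ be an integer, and let $S$ be the feasible set of $(P_1)$. The *error bound* $(EB_\theta)$ holds at $\bar x\in S$ if, for all $x$ near $\bar x$,

$$d(x;S)\le C\Bigl(|h(x)|+\sum_i\max\{g_i(x),0\}\Bigr)^{1/\theta}.$$

For $C^1$ constraints, the Mangasarian–Fromovitz qualification implies $(EB_1)$ (Robinson [20]). Real analytic constraints satisfy $(EB_\theta)$ at every feasible point, for some $\theta$ depending on the point (Luo–Pang [16]).

Following Tret'yakov [23], a mapping $h$ with $h'(\bar x)=0$ is *2-regular* at $\bar x$ if $h''(\bar x)(v)$ is onto whenever $v\ne0$ and $h''(\bar x)(v)(v)=0$.

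Our examples use the following classical results.

**Theorem 1**

(i) (Whitney; see [22, Ch. VI]) *Let $E\subset\mathbb R^n$ be compact. Every $F:E\to\mathbb R^q$ with $|F(x)-F(y)|\le C|x-y|^m$ has a $C^{m-1,1}$ extension to $\mathbb R^n$ whose derivatives of orders $1,\dots,m-1$ vanish on $E$. The $m$-th power $D$ of the regularized distance to $E$ is $C^{m-1,1}$, and $D\asymp d(\cdot\,;E)^m$. Every closed subset of $\mathbb R^n$ is the zero set of a $C^\infty$ function.*

(ii) (Hilbert's curve; see [5]) *There is a $1/m$-Hölder surjection $[0,1]\to[0,1]^m$ which, for each $j\ge 0$, maps the $2^{mj}$ closed dyadic intervals of length $2^{-mj}$ onto the $2^{mj}$ closed dyadic cubes of side $2^{-j}$, one interval onto each cube.*

(iii) (Assouad [2]) *For $0<\beta<1$ there are $n_0$ and $w:\mathbb R^q\to\mathbb R^{n_0}$ with $|w(t)-w(t')|\asymp|t-t'|^\beta$.*

## 3 Strict minima for (P) with arbitrary or locally Lipschitz data

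The general upper bound comes from the familiar link between growth and Hölder stability; compare Bednarczuk [4].

**Theorem 2** *Let $X$ be separable, and let $f$ and $S$ be arbitrary. Then $E_m$ is a countable union of $1/m$-Hölder images of subsets of $\mathbb R^{p-1}$. In particular, $\dim_HE_m\le m(p-1)$.*

*Proof* By separability, $E_m$ is a countable union of sets $A$ such that (2) holds for all $x,\bar x\in A$ with one constant $\alpha$. For $x,y\in A$, the vector $f(x)-f(y)$ has a coordinate at least $\alpha\|x-y\|^m$ and a coordinate at most $-\alpha\|x-y\|^m$. The projection $\pi$ preserves differences of coordinates, so

$$|\pi f(x)-\pi f(y)|\ge\alpha\|x-y\|^m.$$

Thus $\pi f|_A$ has a $1/m$-Hölder inverse. ∎

We next show that the bound is exact. The constructions are in the spirit of Whitney's example [25] of a function with many critical values.

**Theorem 3**

(i) *For every $n$ there is a $C^{m-1,1}$ mapping $f:\mathbb R^n\to\mathbb R^p$ whose unconstrained problem satisfies $\dim_HE_m=\min\{n,m(p-1)\}$.*

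(ii) *There is an unconstrained Lipschitz problem in $\mathbb R^n$ for which $E_m$ contains a compact set of positive Lebesgue measure if and only if $n\le m(p-1)$.*

(iii) *If $n\ge(m+1)(p-1)$, there is a problem in $\mathbb R^n$ with linear objectives and one $C^\infty$ equality constraint for which $\dim_HE_m=m(p-1)$.*

*Proof* Theorem 2 gives the upper bounds and the necessity in (ii).

(i) Put $d_0=\min\{n,mq\}$. Fix an integer $L\ge2$ and let $\rho=1/(2L)$. For $1\le i\le L^{d_0}$ choose distinct vectors $a_i\in\{0,\dots,L-1\}^n$ and distinct vectors $b_i\in\{0,\dots,L^m-1\}^q$. For a sequence $\omega$ of such indices, set

$$x_L(\omega)=\sum_{j\ge1}\rho^ja_{\omega_j},\qquad t_L(\omega)=\sum_{j\ge1}\rho^{mj}b_{\omega_j}.$$

Suppose that two sequences first differ at place $j$. In both series, the later terms cancel at most half of the $j$-th difference in the maximum norm. Hence, with constants depending on $L$,

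$$|x_L(\omega)-x_L(\omega')|\asymp\rho^j,\qquad |t_L(\omega)-t_L(\omega')|\asymp\rho^{mj}. \tag{3}$$

The range $K_L$ of $x_L$ is therefore a self-similar Cantor set in $[0,1/2]^n$, of dimension $d_0\log L/\log(2L)$.

Use Theorem 1(i) to extend $x_L(\omega)\mapsto t_L(\omega)$ to $F:\mathbb R^n\to H$, and to choose $D\asymp d(\cdot\,;K_L)^m$. Put $f_k^L=F_k+D$. Let $\bar x\in K_L$ and $x\in\mathbb R^n$, and let $y\in K_L$ be nearest to $x$. Taylor's formula gives $|F(x)-F(y)|\le CD(x)$. By (3) and then (1),

$$
\begin{aligned}
|x-\bar x|^m&\le C\bigl(D(x)+|F(y)-F(\bar x)|\bigr)\\
&\le C\bigl(D(x)+|F(x)-F(\bar x)|\bigr)\le C\max_k\bigl(f^L_k(x)-f^L_k(\bar x)\bigr).
\end{aligned}
\tag{4}
$$

So every point of $K_L$ is a strict minimum of order $m$ for $f^L$.

Multiply $f^L$ by a smooth cutoff that equals $1$ on $[-1,1]^n$ and is supported in $(-2,2)^n$. Multiply it also by a positive constant, so that its $C^{m-1,1}$ norm is at most $1$. Translate it by $4Le_1$ and sum over $L$. The supports are disjoint, so the sum is $C^{m-1,1}$ and its set $E_m$ contains a translate of every $K_L$. Hence $\dim_HE_m\ge d_0$.

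(ii) Let

$$P=\{s\in[0,1]: d(s;2^{-j}\mathbb Z)\ge2^{-2j-3}\ \text{for all }j\ge0\}.$$

This compact set has measure at least $1/2$. Let $\Gamma:[0,1]^q\to[0,1]^{mq}$ be the product of $q$ Hilbert curves. For $x\in P^{mq}$ choose $F(x)\in\Gamma^{-1}(x)$. Then $|x-y|^m\le C|F(x)-F(y)|$.

Given $x\ne y$ in $P^{mq}$, let $2^{-j}$ be the side of the smallest dyadic cube containing both. They are interior points of this cube, so $|F(x)-F(y)|\le C2^{-mj}$. A dyadic hyperplane of level $j+1$ separates them, so $|x-y|\ge c2^{-2j}$. Since $m\ge2$, the mapping $F$ is Lipschitz.

For $n\le mq$, identify $P^n$ with a coordinate slice of $P^{mq}$. Extend $F|_{P^n}$ to a Lipschitz mapping $\mathbb R^n\to H$. With $D=d(\cdot\,;P^n)$ and $f_k=F_k+D$, the estimates (4) hold for $\bar x\in P^n$ and $|x-\bar x|\le1$. Thus $P^n\subset E_m$.

(iii) Write $\mathbb R^n=H\times\mathbb R^{n-q}$ and carry out the construction of $x_L,t_L$ in $\mathbb R^{n-q}$, where $d_0=mq$. The set

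$$S=\{(t_L(\omega),\,x_L(\omega)+4Le_1): L\ge2,\ \omega\ \text{arbitrary}\}$$

is closed, so it is the zero set of a $C^\infty$ function. Its dimension is $mq$. For $f(t,x)=t$, relations (1) and (3) give $E_m=S$. ∎

## 4 Strict minima for $(P_1)$ with piecewise smooth data and degenerate constraints

By Theorem 3, smoothness can yield the dimension $p-1$ in general only if the objectives are better than $C^{m-1,1}$ and the constraints are not arbitrarily flat. We show that piecewise $C^m$ objectives and an error bound suffice.

Fix integers $r\ge m$, an open set $W\subset\mathbb R^n$ and a $C^m$ mapping $\tilde f:W\to\mathbb R^p$. For $x\in A\subset W$ and $j\ge0$, let $I_j(A,x)$ be the space of germs at $x$ of real $C^j$ functions that vanish on $A$ near $x$. For $1\le j\le r$ put

$$T_j(A,x)=\bigcap_{u\in I_j(A,x)}\ker u'(x),\qquad K_j(A,x)=T_j(A,x)\cap\ker\tilde f'(x).$$

Then $T_1\subset T_2\subset\dots\subset T_r$. Call $A$ *homogeneous* if the dimensions of all these spaces are independent of $x\in A$.

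**Lemma 1** *Every $A\subset W$ is a countable union of homogeneous sets.*

*Proof* For any nonempty $B\subset W$, the dimensions of $T_j(B,x)$ and $K_j(B,x)$ are upper semicontinuous in $x\in B$. Indeed, each space is cut out by finitely many differentials, and their rank cannot drop nearby. All these dimensions are therefore constant near a point where their sum is minimal. The spaces do not change when $B$ is replaced by a relatively open subset. Hence $B$ has a nonempty, relatively open, homogeneous subset.

Let $O$ be the union of all open sets $V$ for which $A\cap V$ is a countable union of homogeneous sets. By the Lindelöf property, $A\cap O$ is such a union. If $B=A\setminus O$ were nonempty, some open $V$ would make $B\cap V$ nonempty and homogeneous. Then $A\cap V=(A\cap O\cap V)\cup(B\cap V)$ would give $V\subset O$, a contradiction. ∎

The next lemma is a variant of A. P. Morse's decomposition lemma [19]. Versions with parameters were used for Sard's theorem by Bates [3] and Moreira [18]. We need to handle several orders of smoothness at once.

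**Lemma 2** *Let $A$ be homogeneous and $\bar x\in A$. Write $I_j,T_j,K_j$ for the spaces at $\bar x$.*

(a) *For each $v\in T_m$ there is a $C^1$ curve $\gamma$ with $\gamma(0)=\bar x$, $\gamma'(0)=v$, and*
$$u(\gamma(s))=o(s^{j-m+1})\quad\text{for }u\in I_j,\ m\le j\le r.$$

(b) *For each $v\in K_1$ there is a $C^1$ curve $\gamma$ with $\gamma(0)=\bar x$, $\gamma'(0)=v$, and*
$$u(\gamma(s))=o(s^{j})\quad\text{for }u\in I_j,\ 0\le j\le r,\qquad \tilde f(\gamma(s))-\tilde f(\bar x)=o(s^m).$$

*Proof* By successively extending bases, construct finite lists

$$\mathcal U_r\subset\dots\subset\mathcal U_m\subset\mathcal V_m\subset\dots\subset\mathcal V_1$$

of functions whose differentials at $\bar x$ are linearly independent, as follows.

* The list $\mathcal U_j$ is contained in $I_j$, and its differentials have common kernel $T_j$.
* The list $\mathcal V_m$ is obtained from $\mathcal U_m$ by adding components of $\tilde f-\tilde f(\bar x)$ until the common kernel is $K_m$.
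* For $j<m$, the list $\mathcal V_j$ is obtained from $\mathcal V_{j+1}$ by adding members of $I_j$ until the common kernel is $K_j$.

For $y$ near $\bar x$, let $P_j(y)$ and $R_j(y)$ be the orthogonal projections onto the common kernels at $y$ of the differentials of $\mathcal U_j$ and $\mathcal V_j$, respectively. They are of class $C^{j-1}$ in $y$.

If $y\in A$, their ranges contain $T_j(A,y)$ and $K_j(A,y)$, respectively. By homogeneity, these inclusions are equalities. Consequently, componentwise, every $u\in I_j$ satisfies

$$P_j\nabla u\in I_{j-1}\ \ (m\le j\le r),\qquad R_j\nabla u\in I_{j-1}\ \ (1\le j\le m). \tag{5}$$

For the same reason, $R_m\nabla\tilde f_k\in I_{m-1}$ for every $k$.

For (a), choose $\gamma$ in the common zero set of $\mathcal U_m$. This set is a manifold with tangent space $T_m$ at $\bar x$. For $j\ge m$, the vector $\gamma'(s)$ lies in the range of $P_j(\gamma(s))$, so

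$$(u\circ\gamma)'(s)=\langle (P_j\nabla u)(\gamma(s)),\gamma'(s)\rangle. \tag{6}$$

Members of $I_{m-1}$ are $o(1)$ along $\gamma$. By (5) and integration of (6), each step from $I_{j-1}$ to $I_j$ gains one order of vanishing. This proves (a).

For (b), choose $\gamma$ in the common zero set of $\mathcal V_1$, a $C^1$ manifold with tangent space $K_1$ at $\bar x$. Now (6) holds with $R_j$ for $j\le m$ and with $P_j$ for $j\ge m$. The same induction, started at $I_0$, gives $u\circ\gamma=o(s^j)$ for $u\in I_j$. Finally,

$$(\tilde f_k\circ\gamma)'(s)=\langle(R_m\nabla\tilde f_k)(\gamma(s)),\gamma'(s)\rangle=o(s^{m-1}),$$

and integration completes the proof. ∎

**Theorem 4** *In problem $(P_1)$, let $f$ be locally Lipschitz and piecewise $C^m$, and let $g_1,\dots,g_l,h$ be piecewise $C^{m\theta}$. Let $E$ be the set of points of $E_m$ at which $(EB_\theta)$ holds.*

*Then $E$ is a countable union of sets, each of which lies in a $C^1$ submanifold of dimension at most $p-1$ and is mapped by $f$ in a bi-Lipschitz way onto its image.*

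*Proof* Put $r=m\theta$. Split $E$ according to the active inequality constraints and the sets in Definition 2. We obtain countably many sets $A$, each with an open neighborhood $W$ carrying $C^m$ mappings $\tilde f,a$ and a $C^r$ mapping $u$, such that $a$ and $u$ vanish on $A$ and

$$|f-\tilde f|\le|a|,\qquad |h|+\sum_i\max\{g_i,0\}\le C|u| \tag{7}$$

near every point of $A$. Here $u$ consists of $\tilde h$, the $\tilde g_i$ with active indices, and the mappings that bound $h-\tilde h$ and $g_i-\tilde g_i$. The inactive constraints remain negative nearby, by continuity.

By Lemma 1 we may assume that $A$ is homogeneous. Fix $\bar x\in A$.

*Step 1: $\tilde f'(\bar x)T_m\ne\mathbb R^p$.* Otherwise, choose $v\in T_m$ with $\tilde f'(\bar x)v=(-1,\dots,-1)$ and take $\gamma$ from Lemma 2(a). Since $r-m+1\ge\theta$, we have $a\circ\gamma=o(s)$ and $u\circ\gamma=o(s^\theta)$. By (7) and $(EB_\theta)$ there are feasible points $x_s=\gamma(s)+o(s)$. As $f$ is locally Lipschitz,

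$$f_k(x_s)=f_k(\bar x)-s+o(s)\quad\text{for all }k.$$

This contradicts (2).

*Step 2: $K_1=\{0\}$.* Otherwise, choose $0\ne v\in K_1$ and take $\gamma$ from Lemma 2(b). Then $a\circ\gamma=o(s^m)$ and $u\circ\gamma=o(s^{m\theta})$. Hence there are feasible points $x_s=\gamma(s)+o(s^m)$, and

$$f(x_s)-f(\bar x)=o(s^m),\qquad |x_s-\bar x|=s|v|+o(s).$$

This also contradicts (2).

By Step 2, $\tilde f'(\bar x)$ is injective on $T_1$. Since $T_1\subset T_m$, Step 1 gives $\dim T_1\le p-1$.

Choose members of $I_1$ with independent differentials whose common kernel is $T_1$. Their zero set is a $C^1$ manifold that contains $A$ near $\bar x$ and has tangent space $T_1$ at $\bar x$. The mapping $\tilde f$ is bi-Lipschitz on this manifold near $\bar x$, and $f=\tilde f$ on $A$. Countably many such neighborhoods cover $A$. ∎

**Corollary 1** *Let $f$ be locally Lipschitz and piecewise $C^m$ on $U\subset\mathbb R^n$. The conclusion of Theorem 4 holds for the whole set $E_m$ in each of the following cases:*

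(i) *$S=U$, or $S\subset U$ is a closed semialgebraic set;*

(ii) *the $g_i$ and $h$ are real analytic;*

(iii) *the $g_i$ and $h$ are $C^m$, and at each feasible point either the Mangasarian–Fromovitz qualification holds, or $h'=0$ and $h$ is 2-regular.*

*Proof* In (i), describe $S$ by $h=d(\cdot\,;S)$ and take $\theta=1$. In (ii), take the union over all $\theta$.

In (iii), it suffices to show that the points of the second kind are isolated from one another, hence countable. Suppose that they accumulate at one of them, $\bar x$, along a unit direction $v$. Since $h'$ vanishes at all these points, $h''(\bar x)(v)=0$. This contradicts 2-regularity. ∎

The proof of Theorem 4 also gives information about multipliers.

**Corollary 2** *In Theorem 4, let $f$ be $C^m$ and let the $g_i$ and $h$ be $C^{m\theta}$. For every $\bar x\in E$ outside countably many $C^1$ submanifolds of dimension at most $p-2$, the vectors $\lambda$ that occur in solutions $(\lambda,\mu,\nu)$ of*

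$$\sum_k\lambda_kf_k'(\bar x)+\sum_{i:\,g_i(\bar x)=0}\mu_ig_i'(\bar x)+\sum_j\nu_jh_j'(\bar x)=0$$

*lie on a single line through the origin.*

*Proof* Take $\tilde f=f$, and discard the homogeneous sets with $\dim T_1\le p-2$. On the others, $f'(\bar x)T_1$ is a hyperplane. The derivatives of $h$ and of the active $g_i$ vanish on $T_1$, so $\lambda$ is orthogonal to this hyperplane. ∎

**Remark 1** The multipliers in second-order conditions such as those of [6] depend on the critical direction. By Corollary 2, under its hypotheses, the normalized objective weights of classical multipliers can depend on the direction only on a set of dimension at most $p-2$.

For order two, the dimension bound persists in the Banach space setting of [6], at least without constraints.

**Proposition 1** *Let $S$ be an open subset of a separable Banach space, and let $f$ be $C^2$. Then $E_2$ is a countable union of Lipschitz images of subsets of $\mathbb R^{p-1}$.*

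*Proof* At $\bar x\in E_2$, the rank $\rho$ of $f'(\bar x)$ is at most $p-1$, since otherwise there is a common descent direction. Choose $C^2$ coordinates $(t,w)\in\mathbb R^\rho\times\ker f'(\bar x)$ in which, after reordering components, $f=(t,G(t,w))$. Then $G_w=0$ at all nearby points of rank $\rho$.

Applying (2) with $t$ fixed gives $|G_{ww}(\bar x)(w)(w)|\ge c\|w\|^2$, and hence $\|G_{ww}(\bar x)(w)\|\ge c\|w\|$. For two points of rank $\rho$ near $\bar x$, with difference $(\Delta t,\Delta w)$,

$$0=G_{ww}(\bar x)\Delta w+G_{wt}(\bar x)\Delta t+o(|\Delta t|+\|\Delta w\|).$$

Thus $\|\Delta w\|\le C|\Delta t|$. Apply the Lindelöf property to the points of $E_2$ of each rank. ∎

For order four there is no such result, even with polynomial objectives.

**Example 1** Let $X=\ell^4$ and $a_i=3^{-i/4}$. Define $f=(D+F,D-F)$, where

$$D(x)=\sum_i x_i^2(x_i-a_i)^2,\qquad F(x)=\sum_i a_i(3a_ix_i^2-2x_i^3).$$

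Let $K=\prod_i\{0,a_i\}$. Given $x$, choose $y\in K$ coordinatewise nearest to $x$, and put $d_i=|x_i-y_i|$. The $i$-th term of $D(x)$ is at least $d_i^2\max\{d_i,a_i/2\}^2$. Hence

$$\|x-y\|^4\le D(x),\qquad |F(x)-F(y)|\le\sum_i(3a_i^2d_i^2+2a_id_i^3)\le16D(x).$$

If $y,\bar x\in K$ first differ at place $i$, then $\|y-\bar x\|^4\asymp3^{-i}\asymp|F(y)-F(\bar x)|$. The argument of (4) now gives $K\subset E_4$. However, $\dim_HK=4\log2/\log3>1=p-1$.

## 5 Strict minima for (P) with nonsmooth convex data

For convex data, no derivatives are available for the argument of Sect. 4. We use instead the fact that a convex function is nearly affine on the members of a small covering.

Let $\varphi:\mathbb R^q\to\mathbb R$ be convex. An *$\varepsilon$-cell* is a set $b+N$, where $N=-N$ is a convex body, on which $0\le\varphi-\ell\le\varepsilon$ for some affine function $\ell$. Its *core* is $b+\frac12N$.

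The following lemma is a functional form of the covering by Macbeath regions in Ewald–Larman–Rogers [8]. For convex bodies, the optimal count is due to Arya, Arya, da Fonseca and Mount [1]. We give a direct proof using Minty's change of variables [17].

**Lemma 3** *Let $0<\tau\le1/64$. The core of an $\varepsilon$-cell $b+N$ is covered by the cores of at most $C_q\tau^{-q/2}$ cells $b_i+N_i$, each a $\tau\varepsilon$-cell with $b_i\in b+\frac12N$ and $N_i\subset\sqrt\tau N$. The constant $C_q$ depends only on $q$.*

*Proof* All constants in this proof depend only on $q$. By John's ellipsoid theorem we may normalize so that $b=0$, $\ell=0$, $\varepsilon=1$ and $B\subset N\subset\sqrt qB$, where $B$ is the unit ball. Put $\psi(t)=\varphi(t)+|t|^2$ and

$$M(t)=\{s:\psi(t+s)+\psi(t-s)-2\psi(t)\le\tau\}.$$

This is a symmetric convex body contained in $\sqrt\tau B$.

Let $\psi_t$ be $\psi$ minus a supporting affine function at $t$. Then $0\le\psi_t\le\tau$ on $t+M(t)$. The same reasoning applies to $\varphi$, whose second differences are smaller. Thus $t+M(t)$ is a $\tau$-cell.

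*Step 1: nearby bodies are comparable.* We claim that

$$M(t)\subset4M(z),\qquad M(z)\subset5M(t)\qquad\text{if } z=t+s,\ s\in\tfrac12M(t). \tag{8}$$

A second difference is a convex function of its step and vanishes at step $0$. If $s'\in\frac12M(t)$, then $z\pm s'\in t+M(t)$. The second difference at $z$ with step $s'$ is therefore at most $2\tau$, so $s'/2\in M(z)$.

If $s'\in M(z)$, write $t\pm\frac23s'=\frac23(z\pm s')+\frac13(t-2s)$. The second difference at $t$ with step $\frac23s'$ is then at most

$$\tfrac23\bigl(2\psi_t(z)+\tau\bigr)+\tfrac23\psi_t(t-2s)\le3\tau.$$

Hence $\frac29s'\in M(t)$, and (8) follows.

*Step 2: a small body forces a large approximate subdifferential.* The set

$$\partial_\tau\psi(z)=\{\xi:\psi(y)\ge\psi(z)+\langle\xi,y-z\rangle-\tau\ \text{ for all }y\}$$

is compact and convex. Its support function is $s\mapsto\inf_{r>0}(\psi(z+rs)-\psi(z)+\tau)/r$; see [13, Ch. XI].

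Let $s$ be on the boundary of $M(z)$, so that $\psi_z(z+s)+\psi_z(z-s)=\tau$. Then

$$\bigl(\psi_z(z\pm rs)+\tau\bigr)/r\ge\psi_z(z\pm s),\qquad r>0.$$

For $r\le1$ this holds because $\tau\ge\psi_z(z\pm s)$, and for $r\ge1$ it holds by convexity. Adding the two infima shows that the support function of $\partial_\tau\psi(z)-\partial_\tau\psi(z)$ at $s$ is at least $\tau$. So this difference body contains $\tau M(z)^\circ$, where $M(z)^\circ$ is the polar body.

John's theorem gives $\operatorname{vol}(K-K)\le C\operatorname{vol}K$ for convex bodies, and $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\ge c$ for symmetric ones. Therefore

$$\operatorname{vol}\partial_\tau\psi(z)\ge c\,\tau^q/\operatorname{vol}M(z). \tag{9}$$

*Step 3: counting.* Let $\Gamma=\{(z,\xi):z\in\frac34N,\ \xi\in\partial_\tau\psi(z)\}$. For $z\in\frac34N$ we have $z+\frac14B\subset N$, and $0\le\psi\le q+1$ on $N$. Hence the closed set $\Gamma$ is bounded by a constant.

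Any two pairs in $\Gamma$ satisfy $\langle\xi-\xi',z-z'\rangle\ge-2\tau$. If $z+\xi=z'+\xi'$, this gives $|z-z'|^2\le2\tau$. Fubini's theorem in the variables $(z,z+\xi)$ yields

$$\operatorname{vol}\Gamma\le C\tau^{q/2}.$$

Consider points $b_i\in\frac12N$ for which the sets $b_i+\frac1{50}M(b_i)$ are disjoint. These sets lie in $\frac34N$. By (8) and (9), the part of $\Gamma$ above each of them has volume at least $c\tau^q$. So there are at most $C\tau^{-q/2}$ such points.

Take a maximal family. For $t\in\frac12N$, the set $t+\frac1{50}M(t)$ meets some $b_i+\frac1{50}M(b_i)$. By (8), $M(t)\subset20M(b_i)$, and so $t\in b_i+\frac{21}{50}M(b_i)$. The bodies $N_i=M(b_i)$ have the required properties. ∎

**Theorem 5** *Let $S$ be a convex subset of a normed space, and let $f_1,\dots,f_p:S\to\mathbb R$ be convex. Then*

$$\dim_HE_m\le m(p-1)/2.$$

*For all sufficiently large $n$, depending on $m$ and $p$, equality is attained by linear objectives on a compact convex subset of $\mathbb R^n$.*

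*Proof* Fix $R,\alpha>0$ and put $S_0=\{x\in S:\|x\|\le R\}$. Let $A$ be the set of points $\bar x\in S_0$ with $|f(\bar x)|\le R$ for which (2) holds for all $x\in S_0$. By convexity, a local inequality (2) extends to any bounded part of $S$ with a smaller constant. So countably many sets $A$ cover $E_m$, and it suffices to treat one nonempty $A$.

For $t\in H$ define

$$G(t,x)=\max_k\,(f_k(x)-t_k),\qquad\varphi(t)=\inf_{x\in S_0}G(t,x).$$

If $\bar x\in A$ and $\bar t=\pi f(\bar x)$, all coordinates of $f(\bar x)-\bar t$ are equal. Hence

$$G(\bar t,\bar x)=\varphi(\bar t),\qquad G(\bar t,x)\ge\varphi(\bar t)+\alpha\|x-\bar x\|^m\quad(x\in S_0). \tag{10}$$

The function $G$ is jointly convex and is $1$-Lipschitz in $t$. Thus $\varphi$ is finite and convex on $H$.

Fix $0<\tau<16^{-m}$. Start with an $\varepsilon_0$-cell whose core contains $\pi f(A)$. Apply Lemma 3 repeatedly, discarding the cells whose cores miss $\pi f(A)$. Generation $j$ consists of at most $(C_q\tau^{-q/2})^j$ cells, each an $\varepsilon_j$-cell with $\varepsilon_j=\tau^j\varepsilon_0$. Their cores cover $\pi f(A)$.

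For a cell $\Omega$ of generation $j$, put

$$Z(\Omega)=\{x\in S_0: G(t,x)\le\varphi(t)+\varepsilon_j\ \text{ for some }t\in\Omega\}.$$

By (10), these sets cover $A$. Let $D_j$ be the largest of their diameters. We claim that

$$D_{j+1}\le16\sqrt\tau\,D_j+4(2\varepsilon_j/\alpha)^{1/m}. \tag{11}$$

Let $\Omega'$ be a retained cell obtained from the cell $\Omega=b+N$ of generation $j$. Choose $\bar x\in A$ with $\bar t=\pi f(\bar x)$ in the core of $\Omega'$. Then $\bar t+\frac14N\subset\Omega$ and $\bar x\in Z(\Omega)$.

Let $x\in Z(\Omega')$, with corresponding $t\in\Omega'$. Since $t-\bar t\in2\sqrt\tau N$, we can write $t=\bar t+\eta s$ with $\eta=8\sqrt\tau\le1$ and $s\in\frac14N$. Choose $y\in S_0$ with

$$G(\bar t-s,y)\le\varphi(\bar t-s)+\varepsilon_j.$$

Then $y\in Z(\Omega)$. Set $z=(x+\eta y)/(1+\eta)\in S_0$. The same convex combination of $t$ and $\bar t-s$ equals $\bar t$, and all three of these points lie in the $\varepsilon_j$-cell $\Omega$. Hence

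$$G(\bar t,z)\le\frac{\varphi(t)+\eta\varphi(\bar t-s)}{1+\eta}+\varepsilon_j\le\varphi(\bar t)+2\varepsilon_j.$$

By (10), $\|z-\bar x\|\le(2\varepsilon_j/\alpha)^{1/m}$. The identity $x-\bar x=(1+\eta)(z-\bar x)-\eta(y-\bar x)$ now gives

$$\|x-\bar x\|\le\eta D_j+2(2\varepsilon_j/\alpha)^{1/m},$$

which proves (11).

Since $\sqrt\tau\le\tau^{1/m}$, iteration of (11) yields $D_j\le C(16\tau^{1/m})^j$, with $C$ independent of $j$. The upper box dimension of $A$ is therefore at most

$$\frac{\log(C_q\tau^{-q/2})}{-\log(16\tau^{1/m})}.$$

Letting $\tau\to0$ gives the bound $mq/2$.

For sharpness, let $Y=\{t\in H:|t|\le1/(4p^2)\}$. Choose $w$ with $|w(t)-w(t')|\asymp|t-t'|^{2/m}$, using Theorem 1(iii) if $m>2$ and the identity if $m=2$. Define

$$K=\{(t,w(t),|t|^2):t\in Y\},\qquad S=\operatorname{conv}K,\qquad f_k(t,w,z)=t_k+z. \tag{12}$$

Then $\dim_HK=mq/2$.

Fix $\bar x\in K$, with parameter $\bar t$. Every $x\in S$ is the expectation of $(T,w(T),|T|^2)$ for a random variable $T$ with finitely many values in $Y$. Put $e=\mathbb ET-\bar t$ and $\sigma^2=\mathbb E|T-\bar t|^2$. The last coordinate of $x-\bar x$ is $2\langle\bar t,e\rangle+\sigma^2$, so (1) gives

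$$\max_k\,(f_k(x)-f_k(\bar x))\ge\frac{|e|}{2p^2}+\sigma^2. \tag{13}$$

By Jensen's inequality, $|\mathbb Ew(T)-w(\bar t)|\le C\sigma^{2/m}$. Hence $|x-\bar x|^m\le C(|e|+\sigma^2)$, and $K\subset E_m$. ∎

For $m=2$, Theorems 4 and 5 give the same dimension bound. The stronger conclusion of Theorem 4 nevertheless fails for convex problems.

**Example 2** In (12) take $p=m=2$, identify $H$ with $\mathbb R$, and let

$$w(t)=\sum_{j\ge0}2^{-j}\cos(2^jt).$$

The $j$-th term contributes at most $\min\{|e|+2^{j-1}\sigma^2,\ 2^{1-j}\}$ to $|\mathbb Ew(T)-w(\bar t)|$. For $\sigma>0$, split the sum at $2^j=1/\sigma$ and use $|e|\le\sigma$ to obtain

$$|\mathbb Ew(T)-w(\bar t)|\le C\bigl(|e|\log(2/\sigma)+\sigma\bigr)\le C\bigl(|e|^{1/2}+\sigma\bigr).$$

By (13), every point of the arc $K\subset\mathbb R^3$ is a strict minimum of order two, with one constant $\alpha$.

If countably many $C^1$ submanifolds of dimension at most one covered $K$, Baire's theorem would place a subarc in one of them. The coordinate $t$ would have nonzero derivative somewhere along that subarc, and $w$ would be differentiable there. But $w$ has no finite derivative at any point (Hardy [11]).

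**Remark 2** The classes in Theorems 4 and 5 cannot be combined by taking sums. For $m=2$, each objective in Theorem 3(i) has a Lipschitz gradient, so it is a convex function minus $\kappa|x|^2$. After scaling, $\kappa>0$ can be made as small as we wish. The dimension of $E_2$ is still $\min\{n,2(p-1)\}$.

## 6 Conclusions

When the number of variables is large enough, the largest possible dimension of the set of strict local minima of order $m$ is $m(p-1)$ for locally Lipschitz problems and $m(p-1)/2$ for convex problems. It is $p-1$ for the piecewise smooth finite-dimensional problems of Theorem 4 and Corollary 1, which allow arbitrary analytic constraints and the 2-regular equality constraints of [6]. The smoothness $C^m$ of the objectives cannot be lowered to $C^{m-1,1}$, and the error bound cannot be omitted.

We have not determined the exact convex bound for small $n$, or whether the constraint smoothness $C^{m\theta}$ is optimal when $\theta>1$.
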